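\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\dK}{\mathsf{dl}_K}
\newcommand{\vt}{\vartheta}

\title{A Short Proof of the Error Bound for Distributionally Robust\\ Randomized Spectral Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we revisit the main theorem of Li, Tong and Xu on randomized spectral risk measures. The theorem gives a confidence interval for the true minimal risk, centered at the optimal value of a robust problem with step-like risk spectra and a discretized Kantorovich ball. We prove it from one deterministic inequality and a union bound. The proof needs neither a stability theory for ambiguity sets nor a separate large deviation analysis of sample averages. The key observation is that, because quantile functions are monotone, a step-like approximation can overestimate risk by only half of the usual error bound. We keep the interval, the confidence level and the mesh condition of the theorem, make the number of grid points explicit, and remove its additional threshold on the sample size.
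\end{abstract}

\noindent\textbf{Key words.} Randomized spectral risk measure, Kantorovich ball, step-like approximation, error bound

\section{Introduction}

Spectral risk measures (SRMs), introduced by Acerbi \cite{Ace02}, evaluate a random loss $X$ by a weighted average of its quantiles,
\[
\rho_\sigma(X):=\int_0^1F_X^\leftarrow(t)\sigma(t)\,dt .
\]
The weight $\sigma$, called the risk spectrum, is non-negative and non-decreasing and has integral one. It encodes the risk attitude of a decision maker (DM). Wang and Xu \cite{WX20} and Guo and Xu \cite{GX22} study robust models in which $\sigma$ is only partially known. Li, Tong and Xu \cite{LTX} treat a DM whose attitude varies: they let the spectrum depend on a random state $s$ and guard against the worst distribution of $s$ in an ambiguity set. Wu, Xu and Zheng \cite{WXZ24} extend this model to multistage problems.

The main theorem of \cite{LTX}, Theorem~7.1,\footnote{All numbering and all comments on \cite{LTX} refer to the arXiv version.} compares the true optimal value $\vt^*$ with a computable value $\vt_M^V$. The latter uses step-like spectra with $M$ breakpoints, $N$ observations of $s$, and a Kantorovich ball of radius $r_N(\theta)$ on a grid of $V$ states. In the notation of Section~\ref{sec:model}, the theorem asserts that
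\begin{equation}\label{eq:goal}
\Prob\left(|\vt_M^V-\vt^*|\le\varepsilon\right)\ge1-\theta,\qquad \varepsilon:=3L\Psi r_N(\theta),
\end{equation}
provided that $r_N(\theta)\le1$, $\Delta_M\le 3Lr_N(\theta)/(2\Lambda)$, and
\begin{equation}\label{eq:thresholds}
V\ge V_0:=\frac{\ln(2\varrho_1(\varepsilon)/\theta)}{\varrho_2(\varepsilon)},\qquad
N\ge N_0:=\max\left\{\frac{\ln(C_1/\theta)}{C_2r_N^2(\theta)},\ \frac{\ln(2/\theta)}{\Upsilon(\varepsilon)}\right\},
\end{equation}
for some positive constants $\varrho_1(\varepsilon)$, $\varrho_2(\varepsilon)$ and $\Upsilon(\varepsilon)$.

The proof in \cite{LTX}, which is the only one we know, passes through an auxiliary minimax problem over an undiscretized ball. It compares the two balls in Hausdorff distance by theorems of Pichler and Xu \cite{PX22} and Chen, Sun and Xu \cite{CSX21}. It then combines a quoted covering estimate, a sample average approximation result based on Cram\'er's theorem, and a conditioning argument.

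In this paper, we compare $\vt_M^V$ with $\vt^*$ directly. All we use about the ball is its radius and the fact that it contains its center, so the only random quantity to control is the distance from that center to the true distribution. With the usual estimate for step-like spectra \cite[Proposition~7.1]{LTX}, this route gives the constant $7/2$ instead of $3$ in \eqref{eq:goal}, even if the grid error is ignored. We reach $3$ by observing that the radius can only push the optimal value up, and that in this direction the usual estimate can be halved.

Apart from that observation, the ingredients are known. The Lipschitz bound for worst-case expectations over a Kantorovich ball is standard, see \cite{EK18,KENS19}. Ambiguity sets centered at clustered data are studied by Wang et al.\ \cite{WBVS22} and Chaouach, Oomen and Boskos \cite[Section~8]{COB25}, and Guo \cite[Proposition~6.19]{Guo26} adds the statistical and discretization errors of a center as we do. The covering argument for random grids is classical, see e.g.\ Reznikov and Saff \cite{RS15}. The halving rests on a special case of Chebyshev's integral inequality \cite{HLP52}. We prove each of these facts where it is used. The only estimate we quote is the concentration inequality by which $r_N(\theta)$ is defined.

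Throughout the paper, $[N]:=\{1,\dots,N\}$, $\delta_s$ is the unit mass at $s$, and $\mathscr P(A)$ is the set of probability distributions on $A$. The state space $S$ is a compact subset of a Euclidean space with a norm $\|\cdot\|$, and all functions of the state are taken to be measurable.

\section{The model and the ambiguity set}\label{sec:model}

We begin by recalling the setting of \cite{LTX}.

\subsection{Random risk spectrum and step-like approximation}

Let the state $s$ have true distribution $Q^*\in\mathscr P(S)$, and let $\sigma(\cdot,s)$ be a risk spectrum for each $s\in S$. A decision $z\in Z$ incurs the random loss $f(z,\xi)$. The true optimal value is
\[
\vt^*:=\inf_{z\in Z}\E_{Q^*}\left[\rho_{\sigma(\cdot,s)}(f(z,\xi))\right].
\]
Fix breakpoints $0=t_0<t_1<\dots<t_{M+1}=1$ with mesh $\Delta_M:=\max_i(t_{i+1}-t_i)$.

\begin{definition}\label{def:step}
A step-like approximation of $\sigma(\cdot,s)$ is a risk spectrum $\sigma_M(\cdot,s)$ which, on each cell $[t_i,t_{i+1})$, takes a constant value between $\sigma(t_i,s)$ and $\sigma(t_{i+1},s)$.
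\end{definition}

The following conditions are all among the hypotheses of \cite[Theorem~7.1]{LTX}.

\begin{assumption}\label{asm}
\begin{itemize}
\item[(i)] $|F^\leftarrow_{f(z,\xi)}(t)|\le\psi_f(t)$ for all $z\in Z$ and $t\in(0,1)$, where $\psi_f$ is positive and $\Psi:=\int_0^1\psi_f(t)\,dt<\infty$.
\item[(ii)] Each $\sigma(\cdot,s)$ is Lipschitz on $[0,1]$ with modulus $L(s)$, and $\Lambda:=\E_{Q^*}[L(s)]<\infty$.
\item[(iii)] There is a constant $L>0$ with $|\sigma_M(t,s_1)-\sigma_M(t,s_2)|\le L\|s_1-s_2\|$ for all $t\in[0,1)$ and $s_1,s_2\in S$.
\end{itemize}
\end{assumption}

Under the assumption, $0\le\sigma(\cdot,s)\le1+L(s)$ and $\sigma_M$ is bounded, so all expectations and optimal values in this paper are finite.

\subsection{Discretized Kantorovich ball}

The Kantorovich metric $\dK(Q_1,Q_2)$ is the infimum of $\int\|s_1-s_2\|\,d\Pi$ over all couplings $\Pi$ of $Q_1$ and $Q_2$. Let $Q_N:=\frac1N\sum_{i=1}^N\delta_{s^i}$, where $s^1,\dots,s^N$ are i.i.d.\ with distribution $Q^*$. As in \cite[Section~3.1]{LTX}, the radius is defined from constants $C_1\ge1$ and $C_2,q>0$ such that, for all $u>0$,
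\begin{equation}\label{eq:conc}
\Prob\left(\dK(Q_N,Q^*)\ge u\right)\le C_1e^{-C_2N\varphi(u)},\qquad
\varphi(u):=\begin{cases}u^2,&u\le1,\\ u^q,&u>1.\end{cases}
\end{equation}
For a scalar state such constants exist by Fournier and Guillin \cite[Theorem~2]{FG15}. The dimension of $S$ plays no other role.\footnote{In \cite[(3.2)]{LTX} the factor $C_1$ is omitted for $u>1$. That version implies \eqref{eq:conc}: for the continuous $Q^*$ considered there, letting $u\downarrow0$ shows that $C_1\ge1$.} For $\theta\in(0,1)$ and $N\ge\ln(C_1/\theta)/C_2$, the radius is
\begin{equation}\label{eq:radius}
r_N(\theta):=\left(\frac{\ln(C_1/\theta)}{C_2N}\right)^{1/2}\le1,\qquad\text{so that}\qquad C_1e^{-C_2N\varphi(r_N(\theta))}=\theta .
\end{equation}

Next, let $\mathcal S^V=\{\hat s^1,\dots,\hat s^V\}\subset S$ be a grid with covering radius $\beta_V:=\max_{s\in S}\min_{j\in[V]}\|s-\hat s^j\|$. The Voronoi projection $Q_V$ is obtained from $Q_N$ by moving each $s^i$ to a nearest grid point. No point moves farther than $\beta_V$, so
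\begin{equation}\label{eq:center}
\dK(Q_V,Q^*)\le\beta_V+\dK(Q_N,Q^*).
\end{equation}
With the ambiguity set $\mathfrak Q_K^V(Q_V,r):=\{Q\in\mathscr P(\mathcal S^V):\dK(Q,Q_V)\le r\}$, the approximate optimal value is
\[
\vt_M^V:=\inf_{z\in Z}\ \sup_{Q\in\mathfrak Q_K^V(Q_V,r)}\E_Q\left[\rho_{\sigma_M(\cdot,s)}(f(z,\xi))\right].
\]
We take the grid points to be i.i.d.\ with distribution $Q^*$, as is implicit in Step~1 of the proof of \cite[Theorem~7.1]{LTX}. They need not be independent of $s^1,\dots,s^N$. Deterministic grids are covered at the end of the next section.

\section{Error bounds for the approximate model}

\subsection{Error in the risk measure}

The lower bound in the next proposition is the usual estimate. The upper bound is the improvement that we need.

\begin{proposition}[Asymmetric error of step-like approximation]\label{prop:step}
Under Assumption~\ref{asm}, for all $z\in Z$ and $s\in S$,
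\[
-L(s)\Delta_M\Psi\ \le\ \rho_{\sigma_M(\cdot,s)}(f(z,\xi))-\rho_{\sigma(\cdot,s)}(f(z,\xi))\ \le\ \tfrac12L(s)\Delta_M\Psi .
\]
\end{proposition}

\begin{proof}
The middle term is $\int_0^1g(t)w(t)\,dt$, where $g:=F^\leftarrow_{f(z,\xi)}$ and $w:=\sigma_M(\cdot,s)-\sigma(\cdot,s)$. On a cell $[a,b)$ with midpoint $m$, Definition~\ref{def:step} and Assumption~\ref{asm}(ii) give
\[
-L(s)(t-a)\le w(t)\le L(s)(b-t).
\]
Thus $|w|\le L(s)\Delta_M$, which proves the lower bound. The same two inequalities show that $|w(t)+L(s)(t-m)|\le\frac12L(s)\Delta_M$. Since $g$ is non-decreasing,
\[
\int_a^bg(t)(t-m)\,dt=\int_a^b\big(g(t)-g(m)\big)(t-m)\,dt\ge0 .
\]
Consequently
\[
\int_a^bg(t)w(t)\,dt\le\int_a^bg(t)\big(w(t)+L(s)(t-m)\big)\,dt\le\tfrac12L(s)\Delta_M\int_a^b\psi_f(t)\,dt .
\]
Summing over the cells proves the upper bound.
\end{proof}

\subsection{Error in the optimal value}

We can now state and prove the main result.

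\begin{theorem}\label{thm:main}
Assume: (a) Assumption~\ref{asm} holds, (b) there are $C,v,\delta_0>0$ such that $Q^*(\|s-s_0\|\le\delta)>C\delta^v$ for all $s_0\in S$ and $\delta\in(0,\delta_0)$. Let $\theta\in(0,1)$ and let $r=r_N(\theta)\le1$ be defined by \eqref{eq:conc}--\eqref{eq:radius}. Then there are positive constants $\varrho_1,\varrho_2$, which depend on $N$ and $\theta$ only through $r$ and are given in \eqref{eq:constants}, such that
\begin{equation}\label{eq:interval}
\vt^*\in\left[\vt_M^V-3L\Psi r,\ \vt_M^V+3L\Psi r\right]
\end{equation}
with probability at least $1-\theta$ whenever $\Lambda\Delta_M\le\frac32Lr$ and $V\ge V_0:=\ln(2\varrho_1/\theta)/\varrho_2$.
\end{theorem}

\begin{proof}
Write $D:=\dK(Q_V,Q^*)$. We show first that $D\le5r/4$ implies \eqref{eq:interval}, and then that $D\le5r/4$ with probability at least $1-\theta$.

\medskip\noindent
\textbf{Step 1.} Fix $z\in Z$. By Assumption~\ref{asm}(i) and (iii), the function $h(s):=\rho_{\sigma_M(\cdot,s)}(f(z,\xi))$ satisfies $|h(s_1)-h(s_2)|\le L\Psi\|s_1-s_2\|$. Integrating against couplings gives $|\E_{Q_1}h-\E_{Q_2}h|\le L\Psi\,\dK(Q_1,Q_2)$. The ambiguity set contains $Q_V$, and all of its members lie within distance $r+D$ of $Q^*$. Hence
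\[
-L\Psi D\le\sup_{Q\in\mathfrak Q_K^V(Q_V,r)}\E_Qh-\E_{Q^*}h\le L\Psi(r+D).
\]
Add to this the expectation under $Q^*$ of the inequalities in Proposition~\ref{prop:step}. The result bounds the difference of the two objective functions uniformly in $z$, so the same bounds hold for the difference of their infima:
\begin{equation}\label{eq:det}
-\Psi\left(LD+\Lambda\Delta_M\right)\ \le\ \vt_M^V-\vt^*\ \le\ \Psi\left(Lr+LD+\tfrac12\Lambda\Delta_M\right).
\end{equation}
If $D\le5r/4$, the left side is at least $-(\frac54+\frac32)L\Psi r>-3L\Psi r$, and the right side is at most $(1+\frac54+\frac34)L\Psi r=3L\Psi r$. This gives \eqref{eq:interval}.

\medskip\noindent
\textbf{Step 2.} Let $\delta:=\min\{r/16,\delta_0/2\}$, and cover the compact set $S$ by the least possible number $n$ of closed balls of radius $\delta$ centered in $S$. Set
\begin{equation}\label{eq:constants}
\kappa:=1-e^{-C_2(\varphi(9r/8)-\varphi(r))},\qquad \varrho_1:=n/\kappa,\qquad \varrho_2:=C\delta^v .
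\end{equation}
Here $\kappa\in(0,1)$ because $\varphi$ is strictly increasing. If every ball contains a grid point, then $\beta_V\le2\delta\le r/8$. By condition (b), a given ball contains none with probability at most $(1-\varrho_2)^V$. Thus, for $V\ge V_0$,
\begin{equation}\label{eq:cover}
\Prob(\beta_V>r/8)\le ne^{-\varrho_2V}\le\kappa\theta .
\end{equation}
On the other hand, \eqref{eq:conc} and \eqref{eq:radius} give
\[
\Prob\left(\dK(Q_N,Q^*)\ge9r/8\right)\le C_1e^{-C_2N\varphi(9r/8)}=(1-\kappa)^N\theta\le(1-\kappa)\theta .
\]
The two probabilities add up to at most $\theta$. Outside the two events, \eqref{eq:center} yields $D\le r/8+9r/8=5r/4$.
\end{proof}

Theorem~\ref{thm:main} contains \cite[Theorem~7.1]{LTX}. The interval, the probability, the mesh condition and the formula for $V_0$ are those of \eqref{eq:goal}--\eqref{eq:thresholds}, and the requirement $N\ge N_0$ is not needed. In \cite{LTX}, the constants $\varrho_1(\varepsilon)$ and $\varrho_2(\varepsilon)$ are given no values. They are introduced only as constants in an exponential tail bound for the event $\beta_V\ge\varepsilon/(9L\Psi)=r/3$. Ours are such constants: they are functions of $r=\varepsilon/(3L\Psi)$, and the first inequality in \eqref{eq:cover} gives $\Prob(\beta_V\ge r/3)\le\varrho_1e^{-\varrho_2V}$ for every $V$. They yield $V_0=O\big(r^{-v}\ln\frac1{r\theta}\big)$ as $r\to0$.

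Note also that the proof in \cite{LTX} applies Proposition~7.2 of that paper with tolerance $\varepsilon/3$, which calls for a mesh three times finer than the one in the statement. The proof above covers the mesh as stated.

Finally, \eqref{eq:center} and \eqref{eq:det} hold for any grid. For a deterministic grid with $\beta_V\le r/4$, we have $D\le5r/4$ on the event $\dK(Q_N,Q^*)\le r$. Therefore \eqref{eq:interval} holds with probability at least $1-\theta$ by Step~1 and the definition of $r_N(\theta)$.

\section{Concluding remarks}

In this paper, we derive the error bound of Li, Tong and Xu from the deterministic inequality \eqref{eq:det}, which separates the effects of the radius, the center and the mesh. The inequality holds for any ambiguity set that contains $Q_V$ and lies within distance $r$ of it, and it requires no convexity or compactness of the decision problem. Like the original theorem, our result assumes that the risk spectra are Lipschitz in $t$, so it does not cover unbounded spectra. We leave the search for a similar one-sided estimate in that case to future work.

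\end{document}
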